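# Learning the effects of durative and numeric actions from partial traces with missing actions

Claude

*Autonomous unpublished manuscript*

**Keywords:** Planning; Action model learning; Durative actions; Numeric fluents; Partial observability

## Abstract

Execution logs omit actions, show few state variables, and may say when an action started without saying when it ended. We study how to learn the outcome of plans from such logs. Actions may overlap, every operator has an unknown constant duration, and effects add or delete atoms, or assign or increase numeric fluents by bounded, state-independent amounts. Each executed action is logged independently with a known probability ω, and otherwise leaves no mark. One observed value per trace suffices, together with its initial value if it is numeric. The observation is made in the final state, or at a time when it is known which logged actions have ended.

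For every fixed ω > 0, we give a polynomial-time algorithm that learns to predict the observed value from the complete plan, under any distribution of traces. Its number of arithmetic operations does not depend on the durations or on the separation between events. The output is a list of rules: we prove that finding a single consistent action model is NP-hard, even with two atoms and no missing action. Action conditions are not learned.

## 1. Introduction

A planner can only reason about the actions described in its model, and writing that description by hand is difficult. Action model learning obtains it from recorded executions. Lamanna et al. [17] address the demanding case in which both states and actions are partially recorded. For instantaneous STRIPS actions, they characterise the minimal consistent models by completion rules and give an algorithm with an exponential time bound. They leave numeric variables and the durative actions of PDDL2.1 [10] to future work.

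These features make the problem considerably harder. The value of a fluent is its last assigned value plus the later increments. When durations are unknown, the start times reveal neither the last assignment nor the increments that follow it. When actions are missing, that assignment may be absent from the log. In a long trace, it may be exponentially unlikely that all the relevant actions are recorded.

We show that efficient learning remains possible when these difficulties occur together. Our contributions are the following.

- **A polynomial-time learner** (Theorem 3). We consider lifted models with unknown constant durations and bounded, state-independent assignments and increments. Each action is logged independently with known probability $\omega$. Observations must indicate which logged actions have ended, which is automatic in the final state, and numeric observations must come with the initial value. For every fixed $\omega>0$ and every distribution of traces, we learn to predict observed values with error probability $\varepsilon$ in polynomial time. A correct prediction is exact for atoms and integer fluents, and within $1/2$ for other fluents.
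- **A method for missing actions** (Section 5). From the incomplete logs we compute a few rankings of the actions. On most complete plans, one of them confines the last assignment to logarithmically many actions. Statistics of so few actions can be recovered in polynomial time.
- **Limits** (Section 8). Returning a single action model in polynomial time would imply NP = RP. Omitting the information on ended actions, or allowing unknown linear durations, leads to well-known difficult learning problems.

The guarantee concerns the outcome of executable plans from the training distribution. We do not learn action conditions, and we do not claim safety for arbitrary plans.

Section 2 discusses earlier work, and Section 3 defines the problem. Sections 4 and 5 develop the tools for unknown durations and missing actions. Section 6 gives the algorithm, which Section 7 analyses. Section 8 proves the limits, and Section 9 concludes.

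## 2. Related work

For instantaneous actions, SLAF [2] and the safe learners of Le et al. [18] handle partial states when the actions are observed. FAMA [1] and OffLAM$_{\mathrm{PT}}$ [17] also accept missing actions, without polynomial time bounds. Gösgens et al. [12] prove completeness results for traces with partial information on states and action arguments. Safe numeric models have been learned from fully observed transitions [21]. Unlike our algorithm, these methods also return preconditions.

For durative actions, Garrido and Jiménez [11] use constraint programming. TempAMLSI [13] combines grammar induction with local search and assumes known durations. We know of no earlier polynomial-time, distribution-free guarantee for unknown durations and missing actions.

Several of our tools come from other fields. The cells of Section 4 are sectors of tropical hyperplanes [14]. Balancing cells through a transportation problem goes back to Aurenhammer et al. [3], and appears in tropical form in Comăneci and Joswig [8]. Our covering loop follows Rivest [25] and the halfspace learner of Diakonikolas et al. [9], which rescales the data, classifies a fraction, and repeats.

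Undoing random losses by complex analysis is the method of population recovery [20,24]. The generating function in Lemma 7 adapts the one used by Chen et al. [6] to count subwords under deletions. Correcting moments before regression is standard for missing covariates [19], and Lemma 6 is in the spirit of Clarkson's sampling arguments [7].

These tools do not combine directly. A covering algorithm conditions on the examples that its earlier rules leave uncovered. This event can depend on polynomially many actions, whereas the estimators have a cost exponential in that number. Our two-level construction never estimates such an event.

## 3. Preliminaries

We are given fluent names and operator names, with their arities. A state gives a real value to each ground fluent, and *atoms* are fluents restricted to $\{0,1\}$. Each ground action $a$ has a known vector $\xi(a)\in[-C,C]^k$ of static quantities, such as distances and capacities. Its first coordinate is $1$, and $C\ge1$.

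A *slot* consists of an operator, one of the tags *start* and *end*, and a lifted fluent over the parameters of the operator. We write $N$ for the number of slots plus one. For fluents of bounded arity, $N$ is polynomial in the size of the signature.

**Definition 1** *(Durative action model).* A model gives each operator $op$ a real duration $d_{op}>0$ and arbitrary conditions. It gives each slot $e$ a vector $c_e\in[-C,C]^k$ and a type, *assignment* or *increment*. In a ground action $a$, the slot assigns the amount $\langle c_e,\xi(a)\rangle$ to its fluent, or increases the fluent by that amount. The model also fixes a linear order $\prec$ on slots.

An absent effect is an increment by zero. A slot for an atom assigns $1$, assigns $0$, or is absent. We do not assume injective bindings.

A *timed plan* is a sequence of pairs $(t_i,a_i)$ with $t_i\ge0$. The start slots of $a_i$ act at time $t_i$, and its end slots at time $t_i+d_{op}$. Simultaneous effects are applied in the order $\prec$, and in plan order within one slot. This includes the convention that deletions precede additions.

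**Definition 2** *(Probe).* A probe consists of a *query* and an *answer*. The query contains:

- an executable timed plan with fewer than $L$ actions;
- a ground fluent and a time $t\in[0,\infty]$;
- for each action, a *flag* telling whether it has ended by time $t$;
- if the fluent is not an atom, its initial value, which lies in $[-C,C]$.

The answer $y$ is the value of the fluent after all effects at times at most $t$.

For $t=\infty$, the probe concerns the final state and the flags carry no information.

**Definition 3** *(Learning problem).* Probes of an unknown model are drawn independently from an unknown distribution. Before the learner sees a probe, each action is retained independently with known probability $\omega\in(0,1]$. Otherwise it is removed with its time and flag, leaving no mark.

The learner returns a predictor that maps a complete query to a number or to "unchanged", which stands for the initial value. Its *error* is the probability, on a fresh probe, that the prediction differs from $y$ by at least $1/2$.

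A partial trace supplies a probe through any of its observed values, accompanied by the initial value in the numeric case. The masking of states and the choice of the value may depend on the execution in any way, provided they are independent of the action losses. Plans, objects and initial states may vary between probes.

**Example 1.** Suppose *fill* lasts 5 and sets a level to 10 at its end, while *draw* lasts 2 and lowers the level by 3 at its end. The plan $(0,\mathit{fill}),(2,\mathit{draw}),(4,\mathit{draw})$ ends at level 7, because the first draw is overwritten. If the last action is lost, the learner sees the answer 7 for a plan whose true outcome is 10. Thus the true model need not agree with the logged plans.

We work with the following abstraction. Let $\mathcal E$ be a set of $N$ slots. The unknowns are the set $A\subseteq\mathcal E$ of assignment slots, the real *delays* $d_e$, the order $\prec$, and the vectors $c_e\in[-C,C]^k$.

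**Definition 4** *(Log and pivot).* A *record* is a pair $(v,\xi)$, where $\xi\in[-C,C]^k$ and $v\in(\mathbb R\cup\{-\infty\})^{\mathcal E}$ has a finite coordinate. A *log* $X$ is a sequence of at most $L$ records $(v_i,\xi_i)$. Its *events* are the pairs $(i,e)$ with $v_{i,e}$ finite. Events are ordered by $v_{i,e}+d_e$, then by $\prec$, then by $i$. The *pivot* of $X$ is its last event with a slot in $A$, if there is one.

If $X$ has pivot $(i,b)$, its *value* is

$$
y=\langle c_b,\xi_i\rangle+\sum_{(j,e)\text{ after }(i,b)}\langle c_e,\xi_j\rangle. \tag{1}
$$

In particular, $|y|\le R:=LNkC^2$.

To turn a query into a log, set $\xi_i=\xi(a_i)$. Set $v_{i,e}=t_i$ if $e$ is a slot of $a_i$ that grounds to the queried fluent and has acted by time $t$, and set $v_{i,e}=-\infty$ otherwise. The start times and flags determine these numbers. Omit actions with no event. The delay is $0$ for a start slot and $d_{op}$ for an end slot.

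If the initial value $y_0$ is given, add a record with $\xi=(y_0,0,\dots,0)$ and one event at time $0$. This event uses an extra assignment slot, which is first in $\prec$, has delay $0$, and has vector $(1,0,\dots,0)$. During training, the learner itself removes this record with probability $1-\omega$.

If the resulting log has a pivot, the answer is given by (1). If it has none, the fluent is an atom and is unchanged.

From now on, $(X,y)$ follows any distribution such that (1) holds when $X$ has a pivot, and $|y|\le R$ always. The learner sees $(X',y)$, where the *thinned log* $X'$ retains each record independently with probability $\omega$.

## 4. Locating the last assignment

### 4.1. Cells

For a log $X$, let $x_e=\max_i v_{i,e}$. We say that $e$ *occurs* in $X$ if $x_e$ is finite.

**Definition 5** *(Cell).* Let $\varphi\in(\mathbb R\cup\{+\infty\})^{\mathcal E}$, and let $a$ be a slot with $\varphi_a$ finite. The *cell* $(\varphi,a)$ consists of the logs in which $a$ occurs and

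$$x_a+\varphi_a\ge x_e+\varphi_e\quad\text{for every slot $e$ that occurs.}$$

The cell is *sound* if $a\in A$ and $a$ is the $\prec$-last maximiser of $d_e-\varphi_e$ over $e\in A$.

The vector $\varphi$ is a guess of the delays. However poor the guess is, it has a sound cell as long as it is finite on some assignment slot. This is the cell of the assignment whose delay is underestimated the most.

**Lemma 1** *(Sound cells).* If $X$ belongs to a sound cell $(\varphi,a)$, its pivot is its last event with slot $a$.

**Proof.** Every slot occurring in $X$ has finite $\varphi$. For an event $(j,e)$ with $e\in A$,

$$v_{j,e}+d_e=(v_{j,e}+\varphi_e)+(d_e-\varphi_e)\le(x_a+\varphi_a)+(d_a-\varphi_a)=x_a+d_a.$$

Equality makes $e$ a maximiser in Definition 5, so that $e\preceq a$. ∎

The last event with a given slot can be found without knowing the delays.

**Lemma 2** *(Balanced cells).* Let $S$ be a finite multiset of logs, and let $n_a$ count those in which $a$ occurs. In strongly polynomial time one can compute a vector $\varphi$, finite exactly where $n_a>0$, such that each cell $(\varphi,a)$ contains at least $n_a/N$ logs of $S$.

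**Proof.** Discard empty logs. Let $s_X$ be the number of slots occurring in $X$. Let $\mu_a$ be the sum of $1/s_X$ over the logs in which $a$ occurs, so that $\mu_a\ge n_a/N$. Introduce a variable $f_{Xa}\ge0$ whenever $a$ occurs in $X$, and solve

$$\max\sum_{X,a}f_{Xa}\,x_a(X)\quad\text{subject to}\quad\sum_af_{Xa}=1,\qquad\sum_Xf_{Xa}=\mu_a.$$

This transportation problem is bounded, and $f_{Xa}=1/s_X$ is feasible. Optimal primal and dual solutions are computable in strongly polynomial time [22].

The dual gives numbers $u_X$ and $\varphi_a$ with $u_X\ge x_a(X)+\varphi_a$, and equality holds when $f_{Xa}>0$. Set $\varphi_a=+\infty$ if $n_a=0$. Then $f_{Xa}>0$ implies $X\in(\varphi,a)$. Since $f_{Xa}\le1$, at least $\mu_a$ logs have this property. ∎

### 4.2. Covering a sample

The learner cannot recognise sound cells. Algorithm 1 therefore takes a procedure TEST that accepts or rejects a cell.

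**Algorithm 1** COVER$(S,\text{TEST})$

1. Set $\Gamma\leftarrow\emptyset$.
2. Compute $\varphi$ for the current $S$ by Lemma 2.
3. Submit the cells $(\varphi,a)$ to TEST until one is accepted. If none is accepted, return $\Gamma$.
4. Add the accepted cell to $\Gamma$, remove its logs from $S$, and go to step 2.

Let $r(m)=N(\lfloor N\ln m\rfloor+1)$.

**Lemma 3** *(Termination and coverage).* On $m$ logs, COVER returns at most $r(m)$ cells and makes at most $N(r(m)+1)$ tests. If TEST accepts every sound cell submitted to it, every input log with a pivot belongs to a returned cell.

**Proof.** Accepting a cell with slot $a$ requires $n_a\ge1$ and multiplies $n_a$ by at most $1-1/N$. This happens at most $\lfloor N\ln m\rfloor+1$ times for each slot, which gives both bounds. While a log with a pivot remains, $\varphi$ is finite on some slot of $A$. A sound cell is then among the candidates, so step 3 does not return. ∎

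Let $m(\eta,\delta)$ be the least integer $m\ge\max(N,8/\eta)$ such that

$$2(2m+1)^{Nr(m)}2^{-\eta m/2}\le\delta.$$

Then $m(\eta,\delta)=O\big(N^3\eta^{-1}\log^2(2N/(\eta\delta))\big)$.

**Lemma 4** *(Generalisation).* Fix a distribution $P$ on logs and a set $W$ of logs. Let $S$ consist of $m=m(\eta,\delta)$ independent draws. With probability at least $1-\delta$, every union $U$ of at most $r(m)$ cells that contains $S\cap W$ satisfies $P(W\setminus U)\le\eta$.

**Proof.** We use the following bound [5]. Suppose a class of sets induces at most $\Pi$ subsets on any $2m$ points, and $m\ge8/\eta$. Then the probability that the sample misses some member of measure greater than $\eta$ is at most $2\Pi\,2^{-\eta m/2}$.

For fixed $a$, a cell is determined by $N-1$ thresholds on the differences $x_a-x_e$. On $2m$ logs, cells and the empty set therefore induce at most $N(2m+1)^{N-1}+1\le(2m+1)^N$ subsets. The sets $W\setminus U$ induce at most $(2m+1)^{Nr(m)}$. ∎

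## 5. Learning from traces with missing actions

### 5.1. Heads

A cover of the thinned logs need not cover the complete ones, because a lost record may outscore every retained record. We show that, for one of the cells, few records typically do so.

Fix a cell $\gamma=(\varphi,a)$, and regard a record as a log of length one. The *score* of a record is the maximum of $v_e+\varphi_e$ over its finite coordinates $v_e$. Rank records by decreasing score. Break ties first in favour of records belonging to $\gamma$, and then in favour of later positions. Removing records preserves the relative ranks of the others.

**Definition 6** *(Head).* The *head* $h_\gamma(X)$ is the sublog formed by the highest-ranked record belonging to $\gamma$ and all records ranked before it. It is empty if no record belongs to $\gamma$. Given an integer $K$, we say that $X$ is *close* to $\gamma$ if $1\le|h_\gamma(X)|\le K$.

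**Lemma 5** *(Heads contain the pivot).* A log belongs to $\gamma$ if and only if its first-ranked record does. If $\gamma$ is sound and $h_\gamma(X)$ is nonempty, then $X$ and $h_\gamma(X)$ both have a pivot, and it is the same event.

**Proof.** A log belongs to $\gamma$ exactly when its largest score is attained by an event with slot $a$. By the tie rule, this holds exactly when its first-ranked record belongs to $\gamma$.

For the second claim, let $i$ be the last-ranked record of the head. Let $X^-$ consist of $i$ and all records ranked after it. Then $X^-\in\gamma$, so by Lemma 1 its pivot is its last event with slot $a$.

Every record $j$ of $X^-$ satisfies $v_{j,a}+\varphi_a\le v_{i,a}+\varphi_a$. In case of equality, $j$ belongs to $\gamma$ and has the same score as $i$, so $j\le i$. The pivot of $X^-$ is therefore $(i,a)$. This event lies in the head and follows every assignment outside the head. ∎

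**Lemma 6** *(From thinned to complete logs).*

1. Let $\Gamma$ contain at most $r$ cells, and let $K\ge\omega^{-1}\ln(2r/\omega)$. Then
$$\Pr[X\text{ has a pivot and is close to no cell of }\Gamma]\le\frac2\omega\Pr[X'\text{ has a pivot and lies in no cell of }\Gamma].$$
2. For every cell $\gamma$ and every set $U$ of logs,
$$\Pr[X\text{ is close to }\gamma,\ h_\gamma(X)\notin U]\le\omega^{-K}\Pr[h_\gamma(X')\text{ is nonempty and not in }U].$$

**Proof.** For part 1, fix $X$ in the event on the left, and fix $\gamma\in\Gamma$. If $h_\gamma(X)$ is empty, then $X'\notin\gamma$. Otherwise, the first $K$ records of $X$ in the ranking lie outside $\gamma$. By Lemma 5, all of them must be lost for $X'$ to belong to $\gamma$. This has probability $(1-\omega)^K\le\omega/(2r)$.

The record containing the pivot is retained with probability $\omega$. Hence the event on the right has conditional probability at least $\omega-\omega/2$.

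For part 2, a head with at most $K$ records is entirely retained with probability at least $\omega^K$. In that case $h_\gamma(X')=h_\gamma(X)$. ∎

### 5.2. Estimating statistics of heads

The answer $y$ belongs to $X$, and the learner never knows whether the head of $X'$ is the head of $X$. The next lemma corrects for this in expectation.

Put $\beta=1-\omega$ and $u(w)=(1+\beta)w/(1+\beta w)$. For an integer $J\ge1$, define

$$\kappa(s)=\sum_{i=0}^J(-\beta)^i\,[w^i]\,u(w)^s,$$

where $[w^i]$ extracts a Taylor coefficient at $0$.

For a nonempty set $Q$ of records of a ranked log, let $s(Q)$ count the records outside $Q$ that are ranked before the last-ranked member of $Q$. Let $s'(Q)$ count those among them that are retained. Thus $s(Q)=0$ exactly when $Q$ is an initial segment of the ranking.

**Lemma 7** *(Loss correction).* Fix a ranked log $X$. Let $Q$ range over sets of $1$ to $K$ records, and let $Z$ range over sets of at most two records ranked after all of $Q$. Let $F(Q,Z)$ be real numbers with $\sum_Z|F(Q,Z)|\le V$ for each $Q$. Put

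$$T=\sum_{Q:\,s(Q)=0}\ \sum_ZF(Q,Z),\qquad Y=\sum_{Q,Z\subseteq X'}\omega^{-|Q|-|Z|}F(Q,Z)\,\kappa(s'(Q)).$$

Then

$$|\mathbb EY-T|\le VK\Big(\frac4{\omega^2}\Big)^K\frac2\omega\,e^{-\omega J/2},\qquad |Y|\le V\omega^{-K-2}\,2^K6^J. \tag{2}$$

Only sets $Q$ within the first $K+J$ retained records contribute to $Y$.

**Proof.** Consider the polynomial $G(z)=\sum_{Q,Z}F(Q,Z)z^{s(Q)}$, which satisfies $G(0)=T$. At most $\binom{s+j-1}{j-1}$ sets $Q$ have $|Q|=j$ and $s(Q)=s$. Hence, for $|z|<1$,

$$|G(z)|\le V\sum_{j=1}^K(1-|z|)^{-j}\le VK(1-|z|)^{-K}. \tag{3}$$

The set $Q\cup Z$ is retained with probability $\omega^{|Q|+|Z|}$. Independently of this, $s'(Q)$ is binomial with parameters $s(Q)$ and $\omega$. Thus

$$\mathbb E\,u(w)^{s'(Q)}=z(w)^{s(Q)},\qquad\text{where}\quad z(w)=\beta+\omega u(w)=\frac{\beta+w}{1+\beta w}.$$

The function $G(z(w))$ is analytic in the unit disc. Write it as $\sum_ig_iw^i$. By the definition of $\kappa$, and since $z(-\beta)=0$,

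$$\mathbb EY=\sum_{i\le J}g_i(-\beta)^i,\qquad T=\sum_{i\ge0}g_i(-\beta)^i.$$

Let $\rho=1-\omega/2$. On the circle $|w|=\rho$ we have $|z(w)|\le(\beta+\rho)/(1+\beta\rho)$, and so

$$1-|z(w)|\ge\frac{(1-\beta)(1-\rho)}{1+\beta\rho}\ge\frac{\omega^2}4.$$

By (3) and Cauchy's estimate, $|g_i|\le VK(4/\omega^2)^K\rho^{-i}$. Since $\beta/\rho\le1-\omega/2$, summing over $i>J$ gives the first bound.

For the second bound, note that $\kappa(0)=1$ and that $\kappa(s)=0$ for $s>J$. For $1\le s\le J$,

$$|\kappa(s)|\le2^s\sum_{i=s}^J\binom{i-1}{s-1}=2^s\binom Js\le3^J.$$

A contributing $Q$ therefore lies within the first $K+J$ retained records. There are at most $2^{K+J}$ such sets, and each contributes at most $V\omega^{-K-2}3^J$ in absolute value. ∎

### 5.3. Rules for predicting values

Once the pivot is located, we must decide which increments follow it. For $b\in A$ and $e\notin A$, let $I_{b,e}$ be $[d_b-d_e,\infty)$ if $b\prec e$, and $(d_b-d_e,\infty)$ otherwise. Event $(j,e)$ follows $(i,b)$ exactly when $v_{j,e}-v_{i,b}\in I_{b,e}$.

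A *difference* of a log is a number $v_{j,e}-v_{i,b}$ formed from any two of its events. Let $\Theta$ be the set of differences of $m_3$ independent thinned logs. Put $\theta_{b,e}=\min(\Theta\cap I_{b,e})$, with $\min\emptyset=\infty$. Call a log *exceptional* if, for some $b\in A$ and $e\notin A$, it has a difference in $I_{b,e}$ smaller than $\theta_{b,e}$.

**Lemma 8** *(Thresholds).* $\mathbb E_\Theta\Pr[X\text{ is exceptional}]\le N^2/(\omega^2m_3)$.

**Proof.** Fix $b$ and $e$. Let $\nu(X)$ be the least difference of $X$ in $I_{b,e}$, or $\infty$ if there is none. Among $m_3+1$ independent thinned logs, the last has the strictly smallest $\nu$ with probability at most $1/(m_3+1)$. Hence $\Pr[\nu(X')<\theta_{b,e}]\le1/m_3$.

If $\nu(X)<\theta_{b,e}$, the one or two records that witness this are retained with probability at least $\omega^2$. So $\Pr[\nu(X)<\theta_{b,e}]\le1/(\omega^2m_3)$. Now sum over the pairs $(b,e)$. ∎

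**Definition 7** *(Region and rule).* For cells $\gamma$ and $\gamma'=(\psi,b)$, the *region* $\mathrm{Reg}(\gamma,\gamma')$ consists of the logs $X$ that are close to $\gamma$ and satisfy $h_\gamma(X)\in\gamma'$. The *anchor* of such a log is the last event $(i,b)$ with slot $b$ in its head. The feature vector $\Phi(X)$ concatenates $\xi_i$ and the vectors

$$\sum_{j:\ v_{j,e}-v_{i,b}\ge\theta}\xi_j\qquad(e\in\mathcal E,\ \theta\in\Theta),$$

where $j$ ranges over all records of $X$. Its dimension is $D=k(1+N|\Theta|)$. A *rule* $(\gamma,\gamma',\mathbf w)$ predicts $\langle\mathbf w,\Phi(X)\rangle$ on this region.

If both cells are sound, the anchor is the pivot of $X$, by Lemmas 1 and 5.

Let $\mathbf z=(y,\Phi(X))$ on the region and $\mathbf z=0$ elsewhere, and let $\Sigma=\mathbb E[\mathbf z\mathbf z^{\top}]$. We estimate each entry $\Sigma_{pq}$ with Lemma 7, using the ranking of $\gamma$.

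On the region, each coordinate of $\mathbf z$ is a sum $\sum_j\zeta_p(j)$ over the records, where $y$ and $\xi_i$ are attributed to the record of the anchor. Each term has absolute value at most $R$ and is determined by record $j$, the head and $y$.

Set $F(Q,Z)=0$ unless $h_\gamma(Q)=Q$ and $Q\in\gamma'$. In that case, compute the terms $\zeta$ with $Q$ as the head, and set

$$F(Q,Z)=\sum_{(j,j'):\ \{j,j'\}\setminus Q=Z}\zeta_p(j)\,\zeta_q(j').$$

A nonempty initial segment $Q$ satisfies $h_\gamma(Q)=Q$ exactly when it is the head of $X$. Hence $T=\mathbf z_p\mathbf z_q$, and we may take $V=L^2R^2$. The value $F(Q,Z)$ depends only on $Q$, $Z$ and $y$, so $Y$ is computable from $(X',y)$.

The procedure FIT$(\gamma,\gamma')$ has a tolerance $\tau$ and uses $\lambda=\tau/(12R)$. It works as follows.

1. Average these estimators over $m_4$ fresh examples, obtaining a symmetric matrix $\widehat\Sigma$.
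2. Set $B=\widehat\Sigma+2\lambda I$, and reject if $B$ is not positive definite.
3. Minimise $(1,-\mathbf w)^{\top}B\,(1,-\mathbf w)$ over $\mathbf w$ by solving a linear system.
4. If the minimum is at most $\tau$, accept and produce the rule $(\gamma,\gamma',\mathbf w)$. Otherwise reject.

**Lemma 9** *(Soundness and completeness of fitting).* Suppose $\|\widehat\Sigma-\Sigma\|\le\lambda$ in operator norm.

1. For an accepted rule, the probability that $X$ lies in its region and the prediction is off by at least $1/2$ is at most $4\tau$.
2. If both cells are sound and $\Pr[X\text{ is exceptional}]\le\tau/(2R^2)$, then FIT accepts.

**Proof.** In the positive semidefinite order, $B$ lies between $\Sigma+\lambda I$ and $\Sigma+3\lambda I$. The quadratic form of $\Sigma$ at $(1,-\mathbf w)$ equals

$$\mathbb E\big[\mathbf 1_{\mathrm{Reg}(\gamma,\gamma')}(X)\,(y-\langle\mathbf w,\Phi(X)\rangle)^2\big].$$

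For an accepted rule this is at most $\tau$, and Markov's inequality gives part 1.

For part 2, define $\mathbf w^*$ as follows. It has $c_b$ in the block of the anchor. It has $c_e$ in block $(e,\theta_{b,e})$ for each $e\notin A$ with $\theta_{b,e}$ finite. All other blocks are zero.

On the region, the anchor is the pivot. By (1), $\mathbf w^*$ therefore predicts $y$ exactly unless $X$ is exceptional. On an exceptional log it omits at most $LN$ amounts, so it errs by at most $R$. Its expected squared error is thus at most $\tau/2$.

Finally, $\|(1,-\mathbf w^*)\|^2\le1+NkC^2\le2R$. The objective at $\mathbf w^*$ is at most $\tau/2+6\lambda R=\tau$. ∎

## 6. Algorithm HEADCOVER

The algorithm runs COVER at two levels. The outer level finds short heads, and the inner level locates the pivot within them. Both levels use thinned logs without their answers. Only FIT reads answers, and each call concerns a single region.

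**Algorithm 2** HEADCOVER

1. Draw $m_3$ thinned logs and compute $\Theta$.
2. Draw a sample $S$ of $m_1$ thinned logs.
3. Run COVER$(S,\text{OUTER})$, where OUTER$(\gamma)$ does the following:
   - draw $m_2$ fresh thinned logs, and let $S_\gamma$ be the multiset of their heads for $\gamma$;
   - compute $\Gamma_\gamma\leftarrow\text{COVER}\big(S_\gamma,\ \gamma'\mapsto\text{FIT}(\gamma,\gamma')\big)$;
   - accept if and only if the cells of $\Gamma_\gamma$ contain all nonempty logs of $S_\gamma$.
4. Return the rules produced for the pairs $(\gamma,\gamma')$ with $\gamma$ accepted and $\gamma'\in\Gamma_\gamma$.

The predictor applies the first rule whose region contains the log. If there is none, it answers "unchanged".

Given $\varepsilon,\delta\in(0,1)$, the parameters are chosen in the following order:

$$
\begin{aligned}
&\eta_1=\varepsilon\omega/6,\qquad m_1=m(\eta_1,\delta/4),\qquad r_1=r(m_1),\qquad q_1=N(r_1+1),\\
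&K=\lceil\omega^{-1}\ln(2r_1/\omega)\rceil,\qquad \eta_2=\varepsilon\omega^K/(3r_1),\\
&m_2=m(\eta_2,\delta/(4q_1)),\qquad r_2=r(m_2),\qquad q_2=q_1N(r_2+1),\\
&\tau=\varepsilon/(12r_1r_2),\qquad m_3=\lceil8N^2R^2/(\omega^2\tau\delta)\rceil.
\end{aligned}
$$

By Lemma 3, there are at most $q_1$ calls to OUTER and at most $q_2$ calls to FIT.

Once $\Theta$ is known, put $\alpha=\lambda/(2(D+1))$. Choose the least $J\ge1$ that makes the first bound in (2) at most $\alpha$. Let $Y_{\max}$ be the second bound in (2), and set

$$m_4=\big\lceil2Y_{\max}^2\,\alpha^{-2}\ln\big(8q_2(D+1)^2/\delta\big)\big\rceil.$$

## 7. Soundness and completeness of the algorithm

**Theorem 1** *(Soundness and completeness).* With probability at least $1-\delta$, the returned rules have both of the following properties on a fresh pair $(X,y)$.

1. The probability that some rule applies to $X$ and is off by at least $1/2$ is at most $\varepsilon/3$.
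2. The probability that $X$ has a pivot and no rule applies is at most $2\varepsilon/3$.

**Proof.** We use four events.

- (a) The conclusion of Lemma 4 holds for $S$, with accuracy $\eta_1$ and with $W$ the set of logs that have a pivot.
- (b) It holds for every $S_\gamma$, with accuracy $\eta_2$ and with $W$ the set of nonempty logs.
- (c) $\Pr[X\text{ is exceptional}]\le\tau/(2R^2)$.
- (d) Every call to FIT has $\|\widehat\Sigma-\Sigma\|\le\lambda$.

Each event fails with probability at most $\delta/4$. For (a), this is Lemma 4. For (b), each $\gamma$ is fixed before its sample is drawn, so we apply Lemma 4 conditionally and sum over the calls. For (c), use Lemma 8 and Markov's inequality.

For (d), each call also uses fresh examples. By Hoeffding's inequality and a union bound, all entries in all calls are within $\alpha$ of their expectations, except with probability $\delta/4$. By Lemma 7, these expectations are within $\alpha$ of the entries of $\Sigma$. The error in operator norm is then at most $2\alpha(D+1)=\lambda$.

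Assume that all four events hold. At most $r_1r_2$ rules are returned. Lemma 9(1) bounds the probability in part 1 by $4\tau r_1r_2=\varepsilon/3$. This does not require the accepted cells to be sound.

We next show that OUTER accepts every sound cell $\gamma$ submitted to it. By Lemma 9(2), FIT$(\gamma,\cdot)$ accepts every sound inner cell submitted to it. By Lemma 5, every nonempty log in $S_\gamma$ has a pivot. By Lemma 3, all these logs are covered, so $\gamma$ is accepted.

Lemma 3 now applies to the outer level, and the accepted cells cover all logs of $S$ that have a pivot. By (a) and Lemma 6(1),

$$\Pr[X\text{ has a pivot and is close to no accepted cell}]\le2\eta_1/\omega=\varepsilon/3.$$

For every accepted $\gamma$, whether sound or not, $\Gamma_\gamma$ covers all nonempty logs of $S_\gamma$. By (b) and Lemma 6(2),

$$\Pr[X\text{ is close to }\gamma\text{ and }h_\gamma(X)\text{ lies in no cell of }\Gamma_\gamma]\le\omega^{-K}\eta_2=\varepsilon/(3r_1).$$

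A log with a pivot to which no rule applies falls under one of these events. Summing over the at most $r_1$ accepted cells proves part 2. ∎

**Theorem 2** *(Computational complexity).* Let $M=2NkLC/(\varepsilon\delta\omega)$. The number of examples and of arithmetic operations used by HEADCOVER is at most

$$M^{O(\omega^{-2}\log(2/\omega))}.$$

The predictor can be evaluated with $M^{O(1)}$ operations.

**Proof.** The numbers $m_1,r_1,q_1$ are $M^{O(1)}$, and $K=O(\omega^{-1}\log M)$. Hence

$$m_2=M^{O(\omega^{-1}\log(2/\omega))}.$$

The number $r_2$ depends only logarithmically on $m_2$. Therefore $r_2$, $q_2$, $1/\tau$, $1/\lambda$ and $m_3$ are $M^{O(1)}$. Since $|\Theta|\le m_3(LN)^2$, the same holds for $D$ and $1/\alpha$. By (2),

$$J=O\big(\omega^{-1}(K\log(2/\omega)+\log M)\big)=O\big(\omega^{-2}\log(2/\omega)\log M\big).$$

This bounds $Y_{\max}$, $m_4$, and the number $2^{K+J}$ of sets enumerated by an estimator. The remaining work consists of $M^{O(1)}$ transportation problems and linear systems. The predictor has at most $r_1r_2$ rules, each with $D$ features. ∎

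For rational data and rational $\omega$, all these computations also have polynomial bit complexity. Theorems 1 and 2, with the encoding of Section 3, give the main result.

**Theorem 3** *(Learning durative and numeric effects).* Fix $\omega\in(0,1]$. Consider any model as in Definition 1 and any distribution of probes as in Definition 2, with each action retained independently with known probability $\omega$. With probability at least $1-\delta$, HEADCOVER returns a predictor of error at most $\varepsilon$. The number of probes and of arithmetic operations is polynomial in $N,k,L,C,1/\varepsilon$ and $1/\delta$.

**Proof.** Outside the two events of Theorem 1, there are two cases. Either a rule applies and is off by less than $1/2$, or no rule applies and the log has no pivot. In the second case the fluent is an unchanged atom, as predicted. Theorem 2 gives the resource bounds. ∎

Rounding makes the predictions exact for atoms and integer fluents. For atoms, the learner needs only one literal per trace and never sees an initial state. The proof allows a separate unknown delay for each slot, so it also covers effects at unknown constant offsets within an action when final states are observed.

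The flags can be omitted when the clock is coarse.

**Corollary 1** *(Observations without flags).* Suppose start and observation times are integers, and durations are at most a known integer $H$. Then Theorem 3 holds without flags, with $N$ replaced by $N(H+1)$.

**Proof.** Replace each end slot $e$ by copies $(e,0),\dots,(e,H)$, consecutive in $\prec$. An action started at $t_i\le t$ uses the copy $(e,\min(t-t_i,H))$. The copy $(e,h)$ behaves as $e$ if $h\ge d_{op}$, and as an increment by zero otherwise. This log can be built without flags and has the same value. ∎

## 8. Limits of efficient learning

We first show that the predictor cannot be required to be a single action model.

**Theorem 4** *(Hardness of finding one model).* It is NP-hard to decide whether some durative action model agrees with given initial and final observations. This holds with two atoms, operators without parameters, and no missing action. Unless NP = RP, no polynomial-time learner achieves the guarantee of Theorem 3 while always returning a single model.

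**Proof.** Given a 3-CNF formula, introduce atoms $p,q$, an operator $z$, and an operator $o_\ell$ for each literal $\ell$. Use the following observations for all variables $x$, literals $\ell$ and clauses.

| Row | Plan | Atom | Initial | Final |
|---|---|---|---|---|
| 1 | $(0,z)$ | $p$ | 1 | 0 |
| 2 | $(0,z)$ | $q$ | 0 | 1 |
| 3 | $(0,o_x)$ | $q$ | 0 | 1 |
| 4 | $(0,o_{\neg x})$ | $q$ | 1 | 0 |
| 5 | $(0,o_{\neg x}),(1,z)$ | $q$ | 0 | 0 |
| 6 | $(0,o_x),(3,o_{\neg x})$ | $q$ | 0 | 1 |
| 7 | $(0,o_\ell),(12,z)$ | $p$ | 0 | 0 |
| 8 | $(0,o_\ell)$ for each $\ell$ in the clause, and $(10,z)$ | $p$ | 0 | 1 |

Suppose the formula has a satisfying assignment. Let $z$ delete $p$ and add $q$ at its start. Let $o_x$ add $q$, and $o_{\neg x}$ delete $q$, at their ends. Give $(o_x,o_{\neg x})$ the durations $(11,7)$ if $x$ is true, and $(15,11)$ otherwise. Let the operators of true literals also add $p$ at their ends. With empty conditions, all rows hold.

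Conversely, take a model that agrees with all rows, and write $d_\ell$ for the duration of $o_\ell$. Only the last effect of each operator on an atom can determine its final value. The delay of that effect is either zero or the duration. Rows 1–4 fix the signs of these effects for $z$ on $p$, and for all operators on $q$.

By row 5, the last effect of $o_{\neg x}$ on $q$ has positive delay, which therefore equals $d_{\neg x}$. Row 6 then gives $d_x\ge d_{\neg x}+3$.

Let $\Delta$ be the delay of the last effect of $z$ on $p$. Call $\ell$ *good* if the last effect of $o_\ell$ on $p$ is an addition with delay at least $10+\Delta$. This delay equals $d_\ell$, and by row 7 it is at most $12+\Delta$. Thus $x$ and $\neg x$ cannot both be good. By row 8, every clause has a good literal, so the formula is satisfiable.

For the last claim, we use the standard argument of Pitt and Valiant [23]. Run the learner, within its time bound, on the uniform distribution over these observations, with $\varepsilon$ below the mass of one observation. Then check the returned model against all of them. ∎

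Two restrictions of Theorem 3 are tied to established problems in learning theory.

**Proposition 1** *(Flags and constant durations).* The following hold even for $\omega=1$ and one atom.

1. A polynomial-time learner without flags, for times written in binary, would PAC learn decision lists of presence tests over an unbounded set of attributes. Its time would be polynomial in the length of the list and the encoding lengths of examples and attributes.
2. A polynomial-time learner for durations that are unknown linear functions of $\xi$ would PAC learn intersections of halfspaces with polynomially bounded integer weights over the Boolean cube, in polynomial time.

**Proof.** For part 1, let attributes be positive integers below $T$, and let an example be a finite set $S$ of attributes. Consider a list that returns $b_i$ for the least $i\le n$ with $\alpha_i\in S$, and $b_0$ if there is none.

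Let $o_i$ assign $b_i$ at its end, with duration $\alpha_i+(n+1-i)/(2n+2)$. For every $\alpha\in S$ and every $i$, start $o_i$ at time $T-\alpha$. Let a further action assign $b_0$ at time $T$, and observe at time $T+1/2$. An occurrence of $o_i$ ends in $(T,T+1/2]$ exactly when $\alpha=\alpha_i$, and smaller indices end later. The observed value is therefore the value of the list.

For part 2, let $\xi$ consist of the constant $1$ and the example. Let the halfspaces be $\langle\theta_i,\xi\rangle\le0$, and let $H$ exceed every $|\langle\theta_i,\xi\rangle|$. For each $i$, start at time $0$ an action of duration $H+\langle\theta_i,\xi\rangle$ that deletes the atom at its end. Add the atom at time $H+1/2$. It is finally true exactly when all the inequalities hold. ∎

The first problem is a PAC form of a question of Blum [4,15], for which we know no polynomial-time algorithm. The second is intractable under lattice assumptions [16].

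## 9. Conclusions

We proved that the outcome of concurrent plans can be learned in polynomial time when only a constant fraction of the actions is logged and one value per trace is observed. The result covers unknown constant durations, propositional effects, and bounded state-independent numeric effects. It assumes independent losses at a known rate, initial values for numeric fluents, and knowledge of which logged actions have ended. Finding one consistent model in the same setting is NP-hard, so the freedom to return a list of rules is essential unless NP = RP.

The algorithm has not been evaluated experimentally, and its exponent is large for small $\omega$. Population recovery needs an exponent of order $1/\omega$ [24], and we do not know whether that order can be reached here. Other open directions are durations governed by one unknown rate per operator, and learning conditions from failed executions.
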